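\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Hbb}{\mathbb H}
\newcommand{\bst}{b_{\rm st}}
\newcommand{\bopt}{b_{\rm opt}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp Stability Margin Limits for Encrypted Control of Continuous-Time Systems with Integer State Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how robust an encrypted linear controller for a continuous-time plant can be when its state is never re-encrypted or bootstrapped. We use the standard model of such a controller, in which the state matrices are integer and the output is decrypted exactly. The controller has arbitrary order, sampling interval $h$ and period $N$, where $N=1$ is the time-invariant case. For every minimal, strictly proper, multivariable plant, we determine the behavior of the best $H_\infty$ stability margin as $\tau=Nh$ tends to zero. If the plant is not strongly stabilizable, the best margin has exact order $\tau^\rho$, where $\rho$ is the index of the first nonzero Markov parameter. Otherwise it is within $O(\tau)$ of the best margin of stable analog controllers, and finite impulse response controllers are asymptotically optimal. Both statements rest on a rigidity theorem: a margin above a constant times $\tau^\rho$ forces every characteristic multiplier of the controller to be $0$ or $1$. Its proof combines a Bode-type inequality with Smyth's theorem on the Mahler measure. For a second-order example with $N=1$, we also find the exact asymptotic constant, which is determined by the smallest Pisot number.
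\end{abstract}

\section{Introduction}
Homomorphic encryption lets an untrusted computer evaluate a feedback law without seeing its signals \cite{kogiso}. For dynamic controllers, the main obstacle is the state update. Each multiplication by a non-integer matrix lengthens the encoded state, which eventually overflows \cite{cheon,ksh}. A common remedy is re-encryption, in which the plant decrypts some controller data and sends it back freshly encrypted. Nguyen \emph{et al.} \cite{source} used this architecture for observer-based control of continuous-time plants, and gave sufficient conditions on the sampling interval and quantization gains for stability. In their simulations, faster sampling gives better control. However, the whole controller state makes a round trip to the plant at every step.

The round trip is unnecessary if the state matrix is integer, and this class of controllers has been studied extensively. Its stable time-invariant members are the finite impulse response (FIR) filters \cite{schlueter}, whose design was considered in \cite{fir,adamek}. Unstable members were built from Pisot numbers in \cite{tava1,tava2}. Lee, Lee and Kim \cite{llk} proved that every single-input single-output discrete-time plant has a stabilizing controller with an integer state matrix, and that the reference-to-output map of a given design can be preserved. Periodically time-varying implementations arise from state resets \cite{murguia} and from periodic changes of coordinates \cite{kssj}. Performance tests for given controllers of several of these types were presented in \cite{schlor}.

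These works construct or analyze particular controllers. They leave open how much robustness the whole class can offer, and how this depends on the sampling interval. The question is especially relevant for continuous-time plants. An analog controller pole $s$ becomes $e^{sh}$ after sampling, so fast sampling pushes the poles toward $1$, while integrality forces each pole to be accompanied by all of its algebraic conjugates. We are not aware of an earlier sharp bound on the stability margin that covers integer controllers of all orders.

This paper answers the question in the fast-sampling regime. Let $b(h,N)$ be the best stability margin of $N$-periodic linear controllers with integer state matrices, and let $\tau=Nh$. Let $\bopt$ and $\bst$ be the best margins of all, and of all stable, time-invariant analog controllers. Let $\rho$ be the index of the first nonzero Markov parameter of the plant, which is assumed minimal and strictly proper. We obtain the following results.
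\begin{itemize}
\item[1)] For small $\tau$, an integer controller whose margin exceeds a constant times $\tau^\rho$ has no characteristic multipliers other than $0$ and $1$ (Theorem \ref{thm:rigid}). In the time-invariant case it consists of an FIR filter and integrators. Compared with \cite{schlueter}, stability of the controller is not assumed.
\item[2)] As $\tau\to0$, we have $b(h,N)=\bst+O(\tau)$ for strongly stabilizable plants and $b(h,N)=\Theta(\tau^\rho)$ for all others (Theorem \ref{thm:main}). For the latter plants, the controllers of \cite{llk} and all other time-invariant integer controllers lose their margin under fast sampling. For every plant, the least period that attains a margin strictly between $\bst$ and $\bopt$ is $N=\Theta(1/h)$.
\item[3)] For the plant $(s-1)/(s(s-2))$, we prove that $b(h,1)/h\to1/(\theta_0-1)$, where $\theta_0=1.3247\ldots$ is the real root of $z^3-z-1$ (Theorem \ref{thm:ex}). Hence the number-theoretic constant in our proof can be the true limit.
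\end{itemize}

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L_2$ norm of a signal. A sequence with sampling interval $h$ is identified with its zero-order hold, so its squared norm is $h\sum_k|v_k|^2$. The unstable regions are $\Hbb=\{\re s\ge0\}\cup\{\infty\}$ and $\Ebb=\{|\lambda|\ge1\}\cup\{\infty\}$. The mean of $g$ over the unit circle is $\langle g\rangle$. The chordal distance is $\ch(s,s')=|s-s'|/\sqrt{(1+|s|^2)(1+|s'|^2)}$, extended to $\infty$ by continuity. Unless stated otherwise, the constants $c>0$, which may change between occurrences, and the meaning of ``small'' depend only on the plant.

\section{Preliminaries}

\subsection{Encrypted controllers without re-encryption}
Consider the plant
\begin{equation}
\dot x=Ax+B(u+d),\qquad y=Cx, \label{plant}
\end{equation}
with $x\in\Rbb^n$, $n\ge1$, $u,d\in\Rbb^m$ and $y\in\Rbb^r$. Throughout, $(A,B,C)$ is minimal, $P(s)=C(sI-A)^{-1}B$, and
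\[
\rho=\min\{j\ge1: CA^{j-1}B\ne0\}.
\]
For a scalar plant, $\rho$ is the relative degree. With $t_k=kh$, the controller is
\begin{equation}
\begin{aligned}
\chi_{k+1}&=F_k\chi_k+G_kv_k,\qquad v_k=y(t_k)+\nu_k,\\
u(t)&=u_k=H_k\chi_k+J_kv_k,\quad t\in[t_k,t_{k+1}).
\end{aligned}\label{ctrl}
\end{equation}
Its matrices are real and $N$-periodic in $k$, and its order is finite but arbitrary. We put $\tau=Nh$ and
\[
f(z)=\det(zI-F_{N-1}\cdots F_0).
\]
The roots of $f$ are the characteristic multipliers. The controller is \emph{stabilizing} if $(x,\chi)$ decays exponentially when $\nu=0$ and $d=0$.

\begin{Definition}
The controller \eqref{ctrl} is an \emph{integer controller} if every $F_k$ has integer entries and every $G_k,H_k,J_k$ has rational entries.
\end{Definition}

With quantized measurements, a fixed scaling turns an integer controller into a recursion over the integers that can run on ciphertexts \cite{cheon,ksh}. We assume that decryption returns the output of this recursion exactly. Thus the output does not overflow the plaintext space, and encryption noise is not modeled. Quantization errors at the sensor and actuator are part of $\nu$ and $d$. The class includes controllers with rational coefficients that are reset to zero every $N$ steps, after a periodic rescaling of their state.

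\subsection{Stability margin}
\begin{Definition}
For a stabilizing controller \eqref{ctrl}, let $\Gamma$ be the $L_2$ gain from $(\nu,d)$ to the continuous-time signal $(y,u+d)$, with zero initial state. Its \emph{margin} is $1/\Gamma$. The supremum of the margins of stabilizing $N$-periodic integer controllers is denoted by $b(h,N)$.
\end{Definition}

This is the sampled-data version of the normalized coprime factor margin \cite{glover,vinnicombe}. For a proper real rational analog controller $K$ that stabilizes $P$, that margin is $1/\|T\|_\infty$, where
\[
T=\begin{bmatrix}P\\ I\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}K& I\end{bmatrix}.
\]
Its supremum over all such $K$ is $\bopt>0$, and its supremum over stable $K$ is $\bst$. An empty supremum is $0$. So $\bst>0$ exactly when $P$ is strongly stabilizable.

We use a standard geometric description of the margin \cite{vinnicombe}. For subspaces $\mathcal G$ and $\mathcal N$, let $\sep(\mathcal G,\mathcal N)$ be the least distance from a unit vector of $\mathcal G$ to $\mathcal N$. For complementary subspaces, this is the reciprocal of the norm of the projection onto $\mathcal G$ along $\mathcal N$. Let $Z$ stack the numerator and denominator of a stable right coprime factorization of $P$. Let $K=V^{-1}U$ be a stable left coprime factorization, and put $Y=[-U~~V]$. Then $K$ stabilizes $P$ if and only if $YZ$ is invertible throughout $\Hbb$. Since $T\diag(-I,I)=Z(YZ)^{-1}Y$, stability is equivalent to positivity of
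\begin{equation}
\inf_{s\in\Hbb}\sep\big(\ran Z(s),\ker Y(s)\big), \label{angle}
\end{equation}
and \eqref{angle} is then the margin. The same holds in discrete time with $\Ebb$ in place of $\Hbb$. For stable $K$, $\ker Y(s)$ is the graph of $K(s)$.

Finally, suppose that $|Zv|\ge\sigma_0|v|$ for all $v$ and $\|Z-Z'\|<\sigma_0$. Comparing the unit vectors along $Zv$ and $Z'v$ gives
\begin{equation}
|\sep(\ran Z,\mathcal N)-\sep(\ran Z',\mathcal N)|\le2\|Z-Z'\|/\sigma_0. \label{lip}
\end{equation}

\subsection{Parity interlacing and Mahler measure}
\begin{Lemma}[\cite{ybl,vidyasagar}]\label{lem:pip}
(a) The plant \eqref{plant} is not strongly stabilizable if and only if there is a real $\zeta\ge0$ with $P(\zeta)=0$ and $\det(\zeta I-A)<0$.

(b) Prescribe nonzero values, and finitely many derivatives, at finitely many finite points of $\Hbb$, symmetrically under conjugation. If the values at the real points are positive, there is a real rational interpolant $\Upsilon$ with no zeros or poles in $\Hbb$ and with $\Upsilon(\infty)=1$.
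\end{Lemma}

The Mahler measure of a monic polynomial $g$ with roots $z_i$ is $M(g)=\prod_i\max\{1,|z_i|\}$. By Jensen's formula, $\log M(g)=\langle\log|g|\rangle$. Smyth's theorem \cite{smyth} states that if $g\in\Zbb[z]$ is monic and irreducible, $g(0)\ne0$ and $M(g)<\theta_0$, then the set of roots of $g$ is invariant under $z\mapsto1/z$. It has the following consequence.

\begin{Lemma}\label{lem:arith}
Let $f\in\Zbb[z]$ be monic with $M(f)<\theta_0$. Suppose that every root with $|z|\ge1$ satisfies $|z-1|<1$. Then $f=z^i(z-1)^j$ for some $i,j\ge0$.
\end{Lemma}
\textit{Proof:} Let $g\ne z$ be a monic irreducible factor of $f$. Since $M(g)\le M(f)$, its roots are invariant under inversion. For $|z|\ge1$ we have $|1/z-1|\le|z-1|$, so all roots of $g$ are at distance less than $1$ from $1$. Thus the integer $g(1)$ has modulus less than $1$, and $g=z-1$.\done

\section{Closed-Loop Formulation}
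This section relates the sampled plant to the analog one, and then represents the periodic loop in the frequency domain. All estimates are uniform in the controller.

\subsection{Fast-sampled plant}
Let $\phi(a)=(e^a-1)/a$, $A_h=A\phi(hA)$ and $B_h=\phi(hA)B$. When $d$ is constant on each sampling interval, the samples $x_k=x(t_k)$ satisfy
\begin{equation}
(x_{k+1}-x_k)/h=A_hx_k+B_h(u_k+d_k). \label{delta}
\end{equation}
We write $\lambda$ for the shift variable and always put $\delta=(\lambda-1)/h$. The sampled plant is
\[
P_h(\lambda)=C(\delta I-A_h)^{-1}B_h,
\]
and this realization is minimal for small $h$. The condition $\lambda\in\Ebb$ reads $\re\delta\ge-h|\delta|^2/2$. Hence Tustin's substitution
\begin{equation}
1/s=1/\delta+h/2 \label{tustin}
\end{equation}
maps $\Ebb$ onto $\Hbb$, and it satisfies $\ch(\delta,s)\le h/2$.

Fix $L$ and $L'$ such that $A+BL$ and $A+L'C$ are Hurwitz, and take
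\[
Z(s)=\begin{bmatrix}C\\ L\end{bmatrix}(sI-A-BL)^{-1}B+\begin{bmatrix}0\\ I\end{bmatrix}.
\]
By observability and compactness, $Z$ is bounded below on $\Hbb$. Define $Z_h(\lambda)$ by replacing $(s,A,B)$ with $(\delta,A_h,B_h)$.

\begin{Lemma}\label{lem:fast}
For small $h$, the following hold for $\lambda\in\Ebb$ and $s\in\Hbb$.

(a) If $A_*$ is Hurwitz and $A'$ is close to $A_*$, then $\|(\delta I-A')^{-1}\|\le c/(1+|\delta|)$ and
\[
\|(\delta I-A')^{-1}-(sI-A_*)^{-1}\|\le c\big(\|A'-A_*\|+\ch(\delta,s)\big).
\]
Here the constants and thresholds depend on $A_*$.

(b) $\|Z_h(\lambda)-Z(s)\|\le c(h+\ch(\delta,s))$. In particular, $Z_h$ is bounded below on $\Ebb$ and gives a coprime factorization of $P_h$.

(c) There are constants $R,c_P\ge1$ such that
\[
\|P_h(\lambda)\|\le c_P\max\{h,|\delta|^{-1}\}^\rho\quad\text{for }|\delta|\ge R.
\]
\end{Lemma}
\textit{Proof:} The first bound in (a) follows from the Neumann series when $|\delta|$ is large. For bounded $\delta$ we have $\re\delta\ge-ch$, and it follows by compactness. The resolvent identity gives the second bound. Part (b) follows from (a) and \eqref{tustin}. For (c), expand
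\[
P_h=\sum_{j\ge1}\delta^{-j}CA^{j-1}\phi(hA)^jB.
\]
For $j\le\rho$ the coefficient is $O(h^{\rho-j})$. The remaining terms sum to $O(|\delta|^{-\rho})$ when $|\delta|\ge R>2\|A_h\|$.\done

Let $\gamma$ be the gain of the discrete-time loop \eqref{ctrl}, \eqref{delta} from $(\nu_k,d_k)$ to $(Cx_k,u_k+d_k)$. An impulse in $d$ shows that $\gamma\ge1$ and $\Gamma\ge1$. The next lemma accounts for the intersample behavior.

\begin{Lemma}\label{lem:inter}
For small $h$, any $N$, and any stabilizing controller \eqref{ctrl}, the following hold.

(a) If a sequence $e$ is added to the right side of \eqref{delta}, the sequences $x_k,u_k$ satisfy $\|(x,u)\|\le c\gamma\|(\nu,d,e)\|$. This uses only that $(A_h,B_h,C)$ tends to a minimal triple.

(b) $\gamma\le(1+ch)\Gamma$ and $\Gamma\le(1+ch)\gamma$. Moreover, for every $d\in L_2$, the sequence $(x_k,u_k)$ has norm at most $c\gamma\|(\nu,d)\|$.
\end{Lemma}
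\textit{Proof:} See Appendix A.

\subsection{Harmonic representation of the periodic loop}
We recall the frequency lifting of periodic systems \cite{bittanti}. Let $\omega=e^{2\pi\mathrm i/N}$. An $N$-periodic system has the form $u_k=\sum_{l\ge0}g_{k,l}v_{k-l}$, with $g_{k,l}=\sum_{i=0}^{N-1}\hat g_{i,l}\omega^{ik}$. Its harmonic transfer matrix is the proper rational matrix with blocks
\begin{equation}
\boldsymbol\Sigma_{ij}(\lambda)=\sum_{l\ge0}\hat g_{i-j,l}(\omega^j\lambda)^{-l}=\boldsymbol\Sigma_{i-j,0}(\omega^j\lambda), \label{harm}
\end{equation}
where indices are taken modulo $N$. It is the usual time-lifted transfer matrix at $z=\lambda^N$, expressed in the basis $N^{-1/2}((\omega^j\lambda)^k)_{k=0}^{N-1}$, $0\le j<N$. This basis is orthonormal for $|\lambda|=1$. Hence the lifting respects interconnections, and the gain of a stable system is $\sup_{\Ebb}\|\boldsymbol\Sigma\|$. If $\lambda\ne0$ is a pole, then $\lambda^N$ is a characteristic multiplier. The block $\boldsymbol\Sigma_{00}$ has real coefficients.

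Let $\mathbf K$ be the harmonic transfer matrix of a stabilizing controller, and $\mathbf T$ that of the closed-loop map defining $\gamma$. Put
\begin{gather*}
\mathbf P=\diag_jP_h(\omega^j\lambda),\qquad \mathbf S=(I-\mathbf K\mathbf P)^{-1},\\
\mathbf Q=\mathbf S\mathbf K,\qquad \mathbf X=\mathbf S-I=\mathbf Q\mathbf P.
\end{gather*}
Then $\mathbf T$, $\mathbf S$ and $\mathbf Q$ are analytic and bounded by $\gamma$ on $\Ebb$. The map $d\mapsto u$ is strictly causal, so $\mathbf X(\infty)=0$. The time-lifted loop gain has a strictly triangular feedthrough matrix, so the return difference identity reads
\begin{equation}
\det\mathbf S(\lambda)=\frac{f_P(z)f(z)}{f_{\rm cl}(z)},\qquad z=\lambda^N. \label{det}
\end{equation}
Here $f_P(z)=\det(zI-e^{A\tau})$, and $f_{\rm cl}$ is the monic, Schur stable characteristic polynomial of the closed loop over one period.

\section{Stability Margin Analysis}
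Subsection IV-A identifies the possible multipliers of a robust integer controller. Subsection IV-B uses this to find the best margin.

\subsection{Rigidity of integer controllers}
The following lemma does not require integrality. For $N=1$ it is a version of Bode's integral under a bandwidth constraint \cite{freudenberg,sung}. We need its constants to be independent of both $N$ and the controller order.

\begin{Lemma}\label{lem:bode}
Let $h$ be small and let \eqref{ctrl} be stabilizing. Put $\varepsilon=c_1h\gamma^{1/\rho}$, where $c_1=2\max\{R,c_P^{1/\rho}\}$. If $N\varepsilon\le1$, then

(a) every root of $f$ with $|z|\ge1$ satisfies $|z-1|\le2N\varepsilon$;

(b) $\log M(f)\le cN\varepsilon$.
\end{Lemma}
\textit{Proof:} (a) If $\lambda\in\Ebb$ and $|\lambda-1|\ge\varepsilon$, Lemma \ref{lem:fast}(c) gives $\gamma\|P_h(\lambda)\|\le\gamma c_P(h/\varepsilon)^\rho\le1/2$. If this applies to all $N$th roots of $z$, then $\|\mathbf X\|\le1/2$ there, and $f(z)\ne0$ by \eqref{det}. Otherwise $|z-1|\le(1+\varepsilon)^N-1\le2N\varepsilon$.

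(b) Let $e_1,\dots,e_m$ be the coordinate vectors of block $0$. Jensen's formula, \eqref{det}, Hadamard's determinant inequality and the symmetry \eqref{harm} give
\begin{equation}
\log M(f)\le\langle\log|\det\mathbf S|\rangle\le N\sum_{i=1}^m\langle\log|e_i+\mathbf Xe_i|\rangle. \label{had}
\end{equation}
Fix $e=e_i$, and let $a=e^\top\mathbf Xe$ and $t=\varepsilon/|\lambda-1|$, so that $t^\rho=\gamma(c_1/|\delta|)^\rho$. On the unit circle,
\[
|a|\le|\mathbf Xe|\le t^\rho.
\]
Indeed, for $|\delta|<R$ we have $|\mathbf Xe|\le\gamma+1\le2\gamma$. For $|\delta|\ge R$ we have $|\mathbf Xe|\le\gamma\|P_h(\lambda)\|\le\gamma c_P(2/|\delta|)^\rho$, because $h\le2/|\delta|$.

Inserting this bound directly into \eqref{had} would lose a logarithm when $\rho=1$. We therefore subtract a term with zero mean. Let
\[
W(\lambda)=\Big(\frac{\lambda-1}{\lambda-1+\varepsilon}\Big)^\rho.
\]
The function $Wa$ is analytic on $\Ebb$ and vanishes at $\infty$, so $\langle Wa\rangle=0$. On the circle, $|\lambda-1+\varepsilon|\ge\max\{\varepsilon,|\lambda-1|/2\}$. Thus $|W|\le t^{-\rho}$ and $|1-W|\le ct$. Using $\log|e+\mathbf Xe|\le\re a+|\mathbf Xe|^2/2$ when $t<1$, we obtain
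\[
\log|e+\mathbf Xe|-\re(Wa)\le
\begin{cases}\log(1+t^\rho)+1,&t\ge1,\\ ct^2,&t<1.\end{cases}
\]
At $\lambda=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, we have $t\le\pi\varepsilon/(2|\theta|)$. So the right side has mean at most $c\varepsilon$, and \eqref{had} proves (b).\done

\begin{Theorem}\label{thm:rigid}
There are $c_0,\tau_0>0$, depending only on the plant \eqref{plant}, with the following property. If $\tau=Nh\le\tau_0$ and a stabilizing $N$-periodic integer controller has $\Gamma\le c_0\tau^{-\rho}$, then
\[
f(z)=z^i(z-1)^j\quad\text{for some }i,j\ge0.
\]
\end{Theorem}
\textit{Proof:} Lemma \ref{lem:inter} gives $\gamma\le2\Gamma$, so $N\varepsilon\le c_1(2c_0)^{1/\rho}$. For small $c_0$, Lemma \ref{lem:bode} shows that $M(f)<\theta_0$ and that every root with $|z|\ge1$ has $|z-1|<1$. Since $f\in\Zbb[z]$ is monic, Lemma \ref{lem:arith} applies.\done

\begin{Remark}
The bound on $M(f)$ alone would lead to Lehmer's problem, which asks whether Mahler measures of integer polynomials can approach $1$ from above. It would also leave roots of unity untouched. Lemma \ref{lem:bode}(a) rules out the reciprocal factors responsible for both difficulties, so Theorem \ref{thm:rigid} is unconditional.
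\end{Remark}

\subsection{Best margin of the closed-loop system}
\begin{Theorem}\label{thm:main}
There are $c,\tau_0>0$, depending only on the plant \eqref{plant}, such that the following hold, with $\tau=Nh$.
\begin{itemize}
\item[1)] If the plant is strongly stabilizable and $\tau\le\tau_0$, then
\[
\bst-ch\le b(h,N)\le\bst+c\tau.
\]
Time-invariant FIR controllers suffice for the lower bound.
\item[2)] If the plant is not strongly stabilizable and $\tau\le\tau_0$, then
\[
c^{-1}\tau^\rho\le b(h,N)\le c\tau^\rho.
\]
\item[3)] In both cases, $b(h,N)\to\bopt$ as $h\to0$ and $\tau\to\infty$.
\end{itemize}
\end{Theorem}
\textit{Proof:} We prove the upper bounds here. Appendix B constructs controllers that give the lower bounds. By Lemma \ref{lem:inter}, we may work with $\gamma$ in place of $\Gamma$. Fix a stabilizing integer controller. In 1) and 2) we may assume $\Gamma\le c_0\tau^{-\rho}$, since otherwise its margin is below $\tau^\rho/c_0$. Then $f=z^i(z-1)^j$ by Theorem \ref{thm:rigid}.

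\emph{Upper bound in 1).} We extract a stable analog controller from $\mathbf K$, which is analytic for $|\lambda|>1$. For $\tau<1$, let
\[
\psi(s)=\frac{s+\tau}{1+\tau s},\qquad\lambda(s)=1+h\psi(s).
\]
The map $\psi$ sends $\Hbb$ onto the disk with diameter $[\tau,1/\tau]$, and $\ch(\psi(s),s)\le\tau$ on $\Hbb$. Hence $|\lambda(s)|>1$, and $K_0(s)=\mathbf K_{00}(\lambda(s))$ is real rational, proper and stable.

Fix $s\in\Hbb$ and $\lambda=\lambda(s)$. The range of $\diag_jZ_h(\omega^j\lambda)$ has separation at least $1/\gamma$ from the graph of $\mathbf K(\lambda)$. This follows from $\|\mathbf T\|\le\gamma$ at all but finitely many points of $|\lambda|>1$, and at the others by continuity. Since $|\lambda-1|\le1/N$ and $|\omega^j-1|\ge4/N$, we have $|\omega^j\lambda-1|/h\ge3/\tau$ for $j\ne0$. By Lemma \ref{lem:fast}(b), $\diag_jZ_h(\omega^j\lambda)$ is within $c\tau$ of
\[
\mathbf Z^0=\diag\big(Z(s),Z(\infty),\dots,Z(\infty)\big).
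\]
By \eqref{lip}, $\ran\mathbf Z^0$ has separation at least $1/\gamma-c\tau$ from the graph of $\mathbf K(\lambda)$.

Take a unit vector $g\in\ran Z(s)$ and any $v\in\Cbb^r$. The vector whose block $0$ is $(v,K_0(s)v)$ and whose other blocks are $(0,\mathbf K_{j0}(\lambda)v)$ belongs to that graph. Replace its block $0$ by $g$. The new vector has norm at least $1$ and lies in $\ran\mathbf Z^0$, because $\ran Z(\infty)=\{0\}\times\Cbb^m$. Therefore
\[
|g-(v,K_0(s)v)|\ge1/\gamma-c\tau.
\]
If the right side is positive, \eqref{angle} shows that $K_0$ stabilizes $P$ with at least this margin. In either case, $1/\gamma\le\bst+c\tau$.

\emph{Upper bound in 2).} Take $\zeta$ from Lemma \ref{lem:pip}(a), and put $\lambda=e^{\zeta h}$ and $z=e^{\zeta\tau}\ge1$. Then
\[
P_h(\lambda)=C(\zeta I-A)^{-1}\Psi(hA,h\zeta)B,
\]
where $\Psi(a,a')=\phi(a)(a'-a)/(e^{a'}-e^a)$ is analytic near the origin. Starting from $P(\zeta)=0$, the identity
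\[
(\zeta I-A)^{-1}A^j=\zeta(\zeta I-A)^{-1}A^{j-1}-A^{j-1}
\]
gives $C(\zeta I-A)^{-1}A^jB=0$ for $0\le j<\rho$. Hence $\|P_h(\lambda)\|\le ch^\rho$. For $j\ne0$ we have $|\omega^j\lambda-1|\ge4/N$, so $\|P_h(\omega^j\lambda)\|\le c\tau^\rho$ by Lemma \ref{lem:fast}(c). It follows that $\|\mathbf X(\lambda)\|\le c\gamma\tau^\rho$.

On the other hand, $\tau^{-n}f_P(z)\to\det(\zeta I-A)<0$ as $\tau\to0$, while $f(z)\ge0$ and $f_{\rm cl}(z)>0$. By \eqref{det}, $\det(I+\mathbf X(\lambda))\le0$. Since $z$ is real, $\mathbf X(\lambda)$ is similar to a real matrix, and so it has a real eigenvalue at most $-1$. Thus $c\gamma\tau^\rho\ge1$.

\emph{Upper bound in 3).} This is an instance of the principle that periodic feedback does not improve unconstrained $H_\infty$ performance \cite{kpt}. Let $D_h$ be the lower block of $Z_h$, and put $Y=D_h^{-1}[-\mathbf Q_{00}~~\mathbf S_{00}]$. Since $\mathbf P$ is block diagonal,
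\[
YZ_h=I,\qquad Z_hY=\mathbf T_{00}\diag(-I,I).
\]
As $Z_h$ is bounded below, $Y$ is bounded on $\Ebb$, and $\sep(\ran Z_h,\ker Y)\ge1/\gamma$ there. The right block of $Y(\infty)$ is $I$. So $Y(1+hs)$ represents a proper analog controller. Lemma \ref{lem:fast}(b), \eqref{angle} and \eqref{lip} give $\bopt\ge1/\gamma-ch$, for every $N$.\done

\begin{Remark}
Fix a margin $b_*$ with $\bst<b_*<\bopt$. By parts 1) and 2), attaining it requires $Nh$ to exceed a positive constant. By part 3), it is attained for all small $h$ once $Nh$ exceeds another constant. Hence the least possible period is $N=\Theta(1/h)$.
\end{Remark}

\begin{Remark}
The loss can be severe for strongly stabilizable plants as well. Consider $((s-1)^2+\eta^2)/((s-2)(s+1)^2)$. By Lemma \ref{lem:pip}, it is strongly stabilizable exactly when $\eta\ne0$. By \eqref{angle} and \eqref{lip}, $\bst$ and $\bopt$ are continuous in $\eta$. Therefore $\bst/\bopt\to0$ as $\eta\to0$.
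\end{Remark}

\section{Evaluation}
We first apply the results to two plants from the literature, with $N=1$. The DC motor in \cite{source} has $\rho=3$ and no finite zeros, so it is strongly stabilizable. It can be controlled without re-encryption, by FIR filters, with a margin tending to $\bst>0$. However, an integer controller with an internal model of a sinusoid of frequency $\omega_0>0$ has the multiplier $e^{\mathrm i\omega_0h}$. By Theorem \ref{thm:rigid}, its margin is $O(h^3)$.

The inverted pendulum in \cite{llk}, whose output is the cart position, has a transfer function of the form
\[
\frac{a_1s^2-a_2}{(a_3s^2+a_4s)(a_1s^2-a_2)-a_5s^4},
\]
with all $a_i>0$ and $a_1a_3>a_5$. The denominator is negative at the positive zero. So the plant is not strongly stabilizable, and $b(h,1)=\Theta(h^2)$.

In the next example, the constant can be found exactly.

\begin{Theorem}\label{thm:ex}
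For $P(s)=(s-1)/(s(s-2))$,
\[
\lim_{h\to0}\frac{b(h,1)}{h}=\frac1{\theta_0-1}=3.079\ldots
\]
The limit is attained by controllers of order three.
\end{Theorem}
\textit{Proof:} Partial fractions give
\[
P_h=\frac{g(\delta-\zeta)}{\delta(\delta-a)},
\]
where $a=(e^{2h}-1)/h\to2$, $g=(2+a)/4\to1$ and $\zeta=2a/(2+a)\to1$. By Lemma \ref{lem:inter}, it suffices to treat $\gamma$. We write $S,Q$ for the scalars $\mathbf S,\mathbf Q$.

Take a stabilizing integer controller, and put $\kappa=gh\gamma$ and $V=(\lambda-1)(S-1)=hQ\,\delta P_h$. Since $0<\zeta<a$, we have $|\delta P_h|\le g$ on the unit circle. As $V$ is analytic on $\Ebb$, it follows that $|V|\le\kappa$ there. By \eqref{det}, every root of $f$ in $\Ebb$ is within $\kappa$ of $1$. Moreover, $(1-\lambda^{-1})S=1-\lambda^{-1}(1-V)$, so
\begin{align*}
\log M(f)&\le\langle\log|1-\lambda^{-1}(1-V)|\rangle\\
&\le\langle\log|1-\lambda^{-1}(1+\kappa)|\rangle=\log(1+\kappa).
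\end{align*}
The second inequality is Littlewood's subordination principle \cite{duren}: composition with an analytic self-map of the disk that fixes $0$ does not increase the circular means of a subharmonic function. If $\kappa<\theta_0-1$, Lemma \ref{lem:arith} gives $f=z^i(z-1)^j$. But at $\delta=\zeta$ we have $S=1$ and $f_P<0$, which contradicts \eqref{det}. Hence
\begin{equation}
1/\gamma\le gh/(\theta_0-1). \label{exbound}
\end{equation}

Conversely, put $\mu=(\theta_0-1)/h$, and define $p\sim\mu^{1/3}$ by $(\zeta+p)^3=\zeta(a-\zeta)(\mu-\zeta)$. Then
\[
\delta(\delta-a)(\delta-\mu)+(\delta-\zeta)(k_1\delta+k_0)=(\delta+p)^3,
\]
with $k_1=\mu+a+3p\sim\mu$ and $k_0=-p^3/\zeta=O(\mu)$. For small $h$, the controller $K=-(k_1\delta+k_0)/(g(\delta-\mu))$ is therefore stabilizing, with
\[
S=\frac{\delta(\delta-a)(\delta-\mu)}{(\delta+p)^3},\quad
Q=-\frac{\delta(\delta-a)(k_1\delta+k_0)}{g(\delta+p)^3}.
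\]
On the unit circle, $|\delta+p|^2=p^2+(1-hp)|\delta|^2$. Thus $|Q|\le(1+o(1))\mu$, while $S$, $P_hS$ and $P_hQ=S-1$ are uniformly $o(\mu)$. So $\gamma\le(1+o(1))\mu$.

The only pole of $K$ is $\lambda=\theta_0$. The other two roots of $\lambda^3-\lambda-1$ have modulus $\theta_0^{-1/2}<1$. Realizing $K$ with the companion matrix of this cubic thus adds only stable hidden modes. A close rational approximation of $G,H,J$ completes the construction.\done

For this plant, the formula in \cite{glover} gives $\bopt\approx0.072$. At $h=10^{-3}$, \eqref{exbound} gives $1/\gamma<0.0031$ for every time-invariant integer controller, whatever its order.

\section{Conclusions}
We determined the fast-sampling behavior of the best $H_\infty$ margin of linear periodic controllers with integer state matrices. The governing quantity is the duration $\tau$ of one period. For small $\tau$, these controllers are asymptotically as robust as stable analog controllers. When no stable controller stabilizes the plant, their best margin has exact order $\tau^\rho$. The limits do not apply to architectures with re-encryption or bootstrapping, or to nonlinear controllers. The exact constant for general plants, and the corresponding question for $H_2$ performance, are not settled here.

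\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:inter}}
(a) Let $\xi$ solve $(\xi_{k+1}-\xi_k)/h=(A_h+B_hL)\xi_k+e_k$ with $\xi_0=0$. Lemma \ref{lem:fast}(a) gives $\|\xi\|\le c\|e\|$. The sequence $x-\xi$ is the plant state of the loop without $e$, driven by $\nu+C\xi$ and $d-L\xi$. Writing $\bar y_k=Cx_k$ and using $\gamma\ge1$, we get
\begin{equation}
\|(\bar y,u+d)\|\le\gamma\big(\|(\nu,d)\|+c\|e\|\big). \label{withe}
\end{equation}
Now write the right side of the state equation as $(A_h+L'C)x-L'\bar y+B_h(u+d)+e$. Lemma \ref{lem:fast}(a) then bounds $\|x\|$, which proves (a).

(b) Put $w=u+d$. From $\dot x=(A+L'C)x-L'y+Bw$ we obtain $\|x\|+\|\dot x\|\le c\|(y,w)\|$. Therefore
\begin{equation}
\|y-\bar y\|\le h\|\dot y\|\le ch\|(y,w)\|. \label{hold}
\end{equation}
For piecewise constant $d$, this gives $\gamma\le(1+ch)\Gamma$.

For general $d$, write $d=\bar d+\tilde d$, where $\bar d$ is the average of $d$ on each sampling interval. The samples obey \eqref{delta} with disturbance $\bar d$ and the additional term
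\[
e_k=\frac1h\int_{t_k}^{t_{k+1}}\big(e^{A(t_{k+1}-t)}-I\big)B\tilde d(t)\,dt.
\]
Here $\|e\|\le ch\|\tilde d\|$, so (a) gives the bound on $(x_k,u_k)$. Since $\tilde d$ is orthogonal to piecewise constant signals, \eqref{withe} yields
\begin{align*}
\|(\bar y,w)\|^2&\le\gamma^2\big(\|(\nu,\bar d)\|+ch\|\tilde d\|\big)^2+\|\tilde d\|^2\\
&\le\gamma^2(1+ch)^2\|(\nu,d)\|^2.
\end{align*}
Together with \eqref{hold}, this gives $\Gamma\le(1+ch)\gamma$.\done

\subsection*{B. Proof of the lower bounds in Theorem \ref{thm:main}}
For fixed $h$, $N$ and $F_k$, stability is an open condition on $G_k,H_k,J_k$, and $\gamma$ depends continuously on them. So it suffices to construct controllers with integer $F_k$ and real $G_k,H_k,J_k$.

\smallskip
\emph{Part 1).} Let $K$ be a stable analog controller with margin $b'$. Substitution \eqref{tustin} turns it into a stable discrete-time controller. By Lemma \ref{lem:fast}(b), \eqref{angle} and \eqref{lip}, the latter stabilizes $P_h$ with $1/\gamma\ge b'-ch$ whenever $b'>ch$. The constant does not depend on $K$. Truncations of its impulse response converge uniformly on $\Ebb$, and each is realized by a shift register. Letting $b'\to\bst$ proves the claim.

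\smallskip
\emph{Part 2).} Steps 1--4 construct, for all small $h$, a time-invariant integer controller with $\gamma\le ch^{-\rho}$. Step 5 treats general $N$.

\emph{Step 1: Reduction to a scalar loop.} For a minimal triple, there is a matrix $J_*$ such that $A+BJ_*C$ is cyclic, and then $(A+BJ_*C,Ba_1,a_2^\top C)$ is minimal for generic vectors $a_1,a_2$ \cite{brasch}. Choose them so that also $\kappa=a_2^\top CA^{\rho-1}Ba_1\ne0$. This scalar system has transfer function $\beta/\alpha$, where $\alpha$ is monic of degree $n$, and $\beta$ is coprime to $\alpha$, of degree $n-\rho$, with leading coefficient $\kappa$.

We seek a controller $J_*+a_1K_1a_2^\top$, with $K_1$ scalar. The plant seen by $K_1$ is
\[
p_h=a_2^\top P_h(I-J_*P_h)^{-1}a_1.
\]
Its realization $(A_h+B_hJ_*C,B_ha_1,a_2^\top C)$ tends to a minimal triple. The inputs $\nu,d$ enter this scalar loop as measurement noise $a_2^\top\nu$ and as $e=B_h(J_*\nu+d)$. By Lemma \ref{lem:inter}(a), it suffices to stabilize $p_h$ with gain $O(h^{-\rho})$.

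\emph{Step 2: Sampling zeros.} We use the limiting zeros found in \cite{astrom}, and derive the form that we need. Let $\alpha_h\to\alpha$ be the characteristic polynomial of $A_h+B_hJ_*C$. The numerator $\alpha_h(\delta)p_h$ is a polynomial in $\delta$ of degree less than $n$ that tends to $\beta$. Exactly $n-\rho$ of its roots stay bounded, and they tend to the roots of $\beta$. Let $\beta_h\to\beta$ be the real polynomial with these roots and leading coefficient $\kappa$. Then
\[
p_h=\beta_h(\delta)\sigma_h(\lambda)/\alpha_h(\delta),\qquad\deg\sigma_h\le\rho-1.
\]
Let $s_j$ be the coefficient of $a^\rho$ in $(e^a-1)^j$, and put
\[
\sigma(\lambda)=\sum_{j=1}^\rho s_j(\lambda-1)^{\rho-j}.
\]
Then $\sigma(1)=1$ and $\rho!\,\sigma\in\Zbb[\lambda]$. For fixed $\lambda\ne1$, the series in the proof of Lemma \ref{lem:fast}(c) gives $h^{-\rho}p_h\to\kappa\sigma(\lambda)/(\lambda-1)^\rho$. Also $h^{-\rho}\beta_h(\delta)/\alpha_h(\delta)\to\kappa/(\lambda-1)^\rho$. Hence $\sigma_h\to\sigma$ coefficientwise. By Lemma \ref{lem:fast}(a), the functions
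\[
\mathsf m=\frac{\alpha_h(\delta)}{(\delta+1)^n},\qquad
\mathsf n=\frac{\beta_h(\delta)\sigma_h(\lambda)}{(\delta+1)^n}
\]
are analytic on $\Ebb$ and bounded there uniformly in $h$.

\emph{Step 3: An integer denominator.} Let $\mathcal Z$ be the set of roots of $\beta$ in $\Hbb$. Choose a rational polynomial $\Phi$ such that $\Phi(e^{-\zeta})\ne0$ for all $\zeta\in\mathcal Z$, and $\Phi(e^{-\zeta})\alpha(\zeta)>0$ for the real ones. This is possible by interpolation at the distinct real points $e^{-\zeta}$, followed by a small perturbation. Multiplying by a suitable large positive integer, we may assume that the coefficients of $\Phi$ lie in $\rho!\,\Zbb$, and that
\[
\varphi_0(s)=1+e^{-s}\Phi(e^{-s})
\]
is nonzero on $\mathcal Z$, with $\varphi_0\alpha>0$ at its real points.

Put $\mathsf m_0=\alpha(s)/(s+1)^n$. Lemma \ref{lem:pip}(b) provides $\Upsilon$ such that $\varphi_0\Upsilon\mathsf m_0-1$ vanishes on $\mathcal Z$ with at least the multiplicities of $\beta$. Neither $\Phi$ nor $\Upsilon$ depends on $h$. For small $h$, both $\Upsilon(\delta)$ and its reciprocal are analytic and uniformly bounded on $\Ebb$.

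With $\ell=\lceil1/h\rceil\ge\rho$, define
\[
\varphi(\lambda)=1+\sigma(\lambda)\lambda^{-\ell}\Phi(\lambda^{-\ell})\in1+\lambda^{-1}\Zbb[\lambda^{-1}].
\]
It is uniformly bounded on $\Ebb$. The factor $\sigma$ removes the need to interpolate at the sampling zeros, one of which may approach the unit circle.

\emph{Step 4: The numerator.} Write $\Upsilon$ for $\Upsilon(\delta)$, and let
\[
\Xi=\lambda^{\rho-\ell}\Phi(\lambda^{-\ell})\Upsilon\mathsf m+\Upsilon\mathsf m-1.
\]
This function is analytic and uniformly bounded on $\Ebb$, and
\begin{equation}
\varphi\Upsilon\mathsf m-1=\sigma\lambda^{-\rho}\Xi+(1-\sigma\lambda^{-\rho})(\Upsilon\mathsf m-1). \label{split}
\end{equation}
The last product is $O(h)$ on $\Ebb$, because its factors are bounded by $ch|\delta|$ and $c/(1+|\delta|)$.

Factor $\beta_h=\beta_h^+\beta_h^-$, where $\beta_h^+$ is monic, has degree $n_+$, and contains the roots that tend to $\mathcal Z$. As a function of $\delta$, $\Xi$ tends to $\varphi_0\Upsilon\mathsf m_0-1$ uniformly on small fixed disks about the points of $\mathcal Z$. Let $q_h$ be the real polynomial of degree less than $n_+$ that interpolates $(\delta+1)^{n_+}\Xi$ at the roots of $\beta_h^+$, with multiplicities ($q_h=0$ if $n_+=0$). By Hermite's integral formula, $q_h$ tends to the interpolant of the limit function at the limit nodes, which is zero. Hence
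\[
\Xi_1=\frac{(\delta+1)^{n_+}\Xi-q_h(\delta)}{\beta_h^+(\delta)}
\]
is analytic and uniformly bounded on $\Ebb$. The bound is immediate outside the disks and on their boundaries, and it follows inside them from the maximum principle. Put
\[
U=\Big(\frac{\delta+1}{\lambda}\Big)^\rho\,\frac{(\delta+1)^{n-\rho-n_+}}{\beta_h^-(\delta)}\,\Xi_1.
\]
The polynomial $\beta_h^-$ tends to a Hurwitz polynomial of degree $n-\rho-n_+$. So $U$ is analytic on $\Ebb$, with $|U|\le ch^{-\rho}$. Moreover, uniformly on $\Ebb$,
\[
U\mathsf n=\sigma_h\lambda^{-\rho}\Big(\Xi-\frac{q_h(\delta)}{(\delta+1)^{n_+}}\Big)=\sigma\lambda^{-\rho}\Xi+o(1).
\]
By \eqref{split}, $\varphi\Upsilon\mathsf m-U\mathsf n=1+o(1)$.

Choose a real polynomial $V$ in $\lambda^{-1}$ with $|V-U/\Upsilon|\le h$ on $\Ebb$. Then $D=\varphi\mathsf m-V\mathsf n=(1+o(1))/\Upsilon$ is bounded away from zero on $\Ebb$. Realize $K_1=V/\varphi$ in companion form, with characteristic polynomial $\lambda^l\varphi\in\Zbb[\lambda]$ for a large $l$. The closed-loop characteristic polynomial is a constant multiple of $\lambda^l(\delta+1)^nD$, so it is Schur stable. The closed-loop transfer matrix is
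\[
\begin{bmatrix}\mathsf n\\ \mathsf m\end{bmatrix}D^{-1}\begin{bmatrix}V&\varphi\end{bmatrix},
\]
and its norm is $O(h^{-\rho})$, as required.

\emph{Step 5: General $N$.} Take the controller $(F,G,H,J)$ just constructed, but for the sampling interval $\tau$. Make $G$ rational, and scale the state so that $G$ is integer. Feeding this controller every $N$th measurement could amplify $\nu$ by $\sqrt N$, so we feed it weighted averages.

There are rational weights $w_0,\dots,w_{N-1}$ with $|w_j|\le c/N$ such that $\sum_jw_jg(j)=g(0)$ for every polynomial $g$ of degree at most $\rho$. For $N\le\rho$, take $w_0=1$ and the other weights zero. Otherwise let $N'=\lfloor N/(\rho+1)\rfloor$. For each $0\le i<N'$, evaluate at $0$ the Lagrange formula with nodes $i,i+N',\dots,i+\rho N'$. These formulas have disjoint nodes, and their coefficients are bounded in terms of $\rho$. Their average gives the weights.

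Let the slow controller receive $\bar v_k=\sum_jw_jv_{kN-j}$. This is implemented by three registers, which hold its state, the latest $\bar v_k$, and a running sum. The resulting controller is $N$-periodic, and the blocks of its state matrices are $F$, $G$, $I$ and $0$. The closed loop is the slow loop with measurement noise
\[
\bar\nu_k=\sum_jw_j\nu_{kN-j}+\eta_k,
\]
where $\eta_k=\sum_jw_jy(k\tau-jh)-y(k\tau)$. Slow sequences are normed with the interval $\tau$. By the Cauchy--Schwarz inequality, the first term of $\bar\nu$ has norm at most $c\|\nu\|$.

On $[(k-1)\tau,k\tau)$ the input $u$ is constant. Let $X_{k-1}$ be the value of $(x,u)$ at the left endpoint. Expand the part of $y$ generated by $X_{k-1}$ about $k\tau$, up to order $\rho$. The Taylor polynomial contributes nothing to $\eta_k$, so
\[
|\eta_k|\le c\tau^{\rho+1}|X_{k-1}|+c\int_{(k-1)\tau}^{k\tau}|d(t)|\,dt.
\]
Lemma \ref{lem:inter}(b), applied to the slow loop, gives $\|X\|\le c\tau^{-\rho}\|(\bar\nu,d)\|$. Thus the map from $X_{k-1}$ to $\eta_k$, which is a fixed matrix with a unit delay, closes a loop of gain $O(\tau)$ around an exponentially stable system. For small $\tau$, the small-gain theorem gives exponential stability and $\|\bar\nu\|\le c\|(\nu,d)\|$. Hence $\Gamma\le c\tau^{-\rho}$.

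\smallskip
\emph{Part 3).} We follow the construction of Kim \emph{et al.} \cite{kssj}, and check that it is uniform in $h$. Take an analog controller $(A_c,B_c,C_c,D_c)$ with margin close to $\bopt$. After a small perturbation and a change of basis, $A_c=\diag(A_-,A_+)$ is in real modal form with simple eigenvalues, where $A_-$ and $-A_+$ are Hurwitz.

For each eigenvalue $\mu$ of $A_+$, let $g_\mu$ be a Gaussian integer nearest to $e^{\mu\tau}$, chosen symmetrically under conjugation. For large $\tau$, replace $\mu$ by $\mu+\tau^{-1}\log(g_\mu e^{-\mu\tau})$. The resulting matrix $A_+'$ tends to $A_+$ as $\tau\to\infty$, and $e^{A_+'\tau}$ is integer. With $A_c'=\diag(A_-,A_+')$, consider
\[
\xi_{k+1}=e^{A_c'h}\xi_k+hB_cv_k,\qquad u_k=C_c\xi_k+D_cv_k.
\]
Written in the form \eqref{delta}, the closed-loop matrices tend to the analog ones as $h\to0$ and $\tau\to\infty$. By Lemma \ref{lem:fast}(a) and \eqref{tustin}, the loop is eventually stable, and $\gamma$ tends to the analog gain.

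Replace the stable part of this controller by a sufficiently long FIR truncation. In the remaining part, with state $\xi^+$, use the coordinates $\chi_k=e^{-A_+'h(k\bmod N)}\xi_k^+$. Its state matrices become $F_k=I$ for $0\le k<N-1$ and $F_{N-1}=e^{A_+'\tau}$, which are integer. Therefore $\liminf b(h,N)\ge\bopt$.\done

\end{document}
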